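# TOTAL VARIATION APPROXIMATION OF CONVEX M-ESTIMATORS BY M-QUANTILES AT A GAUSSIAN LEVEL

Claude

*Autonomous unpublished manuscript*

The paper shows that the M-quantile function $Q_P$ of a convex estimation problem in $\mathbb R^d$ describes the sampling distribution of the estimator. The total variation distance between the empirical M-quantile at level $t$ and $Q_P(t+n^{-1/2}Z)$, with $Z$ Gaussian, tends to zero. We assume a square integrable kernel, a nonempty bounded set of population minimizers, and a score covariance with a nonsingular approximate limit at $t$. The estimator is dithered by a random linear term, whose order may be arbitrarily close to $1/n$. The dither can be omitted under minorization and uniqueness conditions. No second derivative, curvature or limit law is assumed, and any closed convex penalty or constraint is allowed. Under these hypotheses we classify the limit laws for scalar normalizations and show that the classical Hessian condition is necessary for nondegenerate root-$n$ normality. For Lipschitz kernels the distance is $O(n^{-1/2})$ if the score covariance is Lipschitz in the level. For such kernels we also show that L-estimators with a Sobolev weight and a bounded Borel transformation are asymptotically linear, uniformly over all distributions.

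*Key words and phrases.* M-estimator, M-quantile, total variation, mixed discriminant, spatial quantiles, L-estimator.

**1. Introduction.** Much of the theory of sample quantiles rests on one identity: an order statistic is the population quantile function evaluated at a uniform order statistic. A central uniform order statistic is nearly Gaussian, even in total variation [see Reiss (1989)]. Hence every irregularity of a sample quantile (an unusual rate, an atom, a nonnormal limit, or no limit at all) comes from a deterministic function applied to a Gaussian variable.

Koltchinskii (1997) ([K]) attached a quantile function to every M-estimation problem with a convex kernel. We ask whether this function plays the same role. The univariate identity depends on the ordering of the line. In $\mathbb R^d$ the distribution of M-estimators has been approached in the following ways.

1. Haberman (1989), Niemiro (1992) and [K] used convexity to prove asymptotic normality for nonsmooth kernels. The population criterion must have a nonsingular second derivative.
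2. Smirnov (1949) found the limit laws of central order statistics. King and Rockafellar (1993), Geyer (1994), Knight (1998) and Radchenko (2008) treated classes of irregular multivariate problems. One assumes a local expansion of the population problem and obtains weak convergence at the scales which it determines.
3. Koenker and Bassett (1978) and Portnoy (2012) worked with the exact density of regression quantiles, the latter reaching the accuracy $n^{-1/2}$ up to logarithms. Skovgaard (1990) and Almudevar, Field and Robinson (2000) studied densities of more general estimators under differentiability assumptions.
4. For arbitrary convex kernels, even the uniform law of large numbers for subdifferentials fails [Tian and Royset (2025)]. Areces, Duchi and Sommers (2026) ([ADS]) showed that, for Lipschitz kernels, a random linear term of size $(d/n)^{1/2}$ makes the population subgradient at the regularized estimator of that same order. Their result is a bound and does not approximate the distribution.

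Let $(\mathbf X,\mathscr A,P)$ be a probability space. Let $f\colon\mathbb R^d\times\mathbf X\mapsto\mathbb R^1$ be convex in its first argument, with $f(s,\cdot)\in L_2(P)$ for all $s$. Let $r$ be a closed proper convex function, possibly zero, which represents penalties and constraints. Put
$$f_P(s):=\int f(s,x)P(dx),\qquad g_P:=f_P+r .$$

DEFINITION 1.1. The *M-quantile* $Q_P(t)$ at the *level* $t\in\mathbb R^d$ is the minimal point of $g_P(s)-\langle s,t\rangle$, if this point exists and is unique. Otherwise $Q_P(t):=\infty$. We write $Q_n:=Q_{P_n}$, where $P_n$ is the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $P$.

For $r=0$ this is the notion of [K], and $Q_n(0)$ is the M-estimator. Our main result (Theorem 3.1) is
$$\sup_A\big|\Pr\{\hat s_n\in A\}-\Pr\{Q_P(t+n^{-1/2}Z)\in A\}\big|\to0, \tag{1.1}$$
where $Z\sim N(0,\Sigma)$ and $A$ runs over all Borel sets. The population minimizers at level $t$ must form a nonempty bounded set, and the covariance of the score must have a nonsingular approximate limit $\Sigma$ at $t$. The estimator $\hat s_n$ is $Q_n$ evaluated at a random level within $o_p(n^{-1/2})$ of $t$. Some such dither is needed already for the mean of a lattice variable. Under a minorization condition on the scores, $\hat s_n$ can be $Q_n(t)$ itself, provided it is unique with probability tending to 1.

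Total variation does not increase under measurable maps. Therefore (1.1) applies at once to every normalization, to coordinates with different rates, and to events such as the activity of a given set of constraints.

The proof uses the change of variables from the linear term to the minimizer, as in Chaudhuri, Monteleoni and Sarwate (2011). The Jacobian involves at most $d$ observations at a time, a fact also exploited by [ADS]. We expand it in mixed discriminants, which are nonnegative by convexity, and discard the terms with a repeated observation. The resulting *lower* bound for the density is the population Jacobian times a local limit factor. Its total mass tends to 1, so no upper bound is needed, and no estimate of the second derivatives of the kernel enters.

Section 2 defines the score covariance without differentiability. Section 3 contains (1.1), finite sample bounds and the classification of limit laws. Section 4 treats spatial quantiles, median regression and L-estimators. All proofs are in the Appendix.

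**2. M-quantiles and their scores.** Let $g_P^*$ be the Young–Fenchel conjugate of $g_P$, and let $B_P$ be the interior of $\{g_P^*<\infty\}$. This is the set of levels at which the minimal set is nonempty and bounded. We have $Q_P=\nabla g_P^*$ a.e. in $B_P$.

Suppose that $s=Q_P(u)\ne\infty$. Then $u\in\partial f_P(s)+\partial r(s)$. Since one can subdifferentiate under the integral sign ([K], Theorem 2.1), there are functions $v\in L_2(P;\mathbb R^d)$ such that
$$v(x)\in\partial f(s,x)\quad P\text{-a.e.},\qquad u-\int v\,dP\in\partial r(s). \tag{2.1}$$
They form a closed convex set.

DEFINITION 2.1. The solution $v_u$ of (2.1) with the smallest $L_2$-norm is the *score* at level $u$. Its covariance matrix under $P$ is denoted by $\Sigma(u)$.

If $f_P$ is differentiable at $s$, then $v_u=\nabla f(s,\cdot)$.

EXAMPLE 2.2. Let $d=1$, $r=0$ and $f(s,x)=(|s-x|-|x|+s)/2$, so that $Q_P$ is the usual quantile function. If the distribution function jumps from $a$ to $b$ and $a<u<b$, then
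$$\Sigma(u)=u(1-u)-(u-a)(b-u)/(b-a).$$
Outside the jumps, $\Sigma(u)=u(1-u)$. Thus $\Sigma(\cdot)$ is Lipschitz, however irregular $Q_P$ may be.

DEFINITION 2.3. A level $t\in B_P$ is *admissible*, with covariance $\Sigma$, if $\Sigma$ is positive definite and, for every $\varepsilon>0$, the set $\{u\colon\|\Sigma(u)-\Sigma\|>\varepsilon\}$ has Lebesgue density 0 at $t$.

PROPOSITION 2.4. (i) *Almost every $t\in B_P$ with nonsingular $\Sigma(t)$ is admissible.*

(ii) *Let $t\in B_P$, and let $f_P$ be differentiable at every minimal point $s$ of $g_P-\langle\cdot,t\rangle$. Then the covariance $\Sigma$ of $\nabla f(s,X_1)$ is the same for all these points. If it is nonsingular, then $t$ is admissible with covariance $\Sigma$.*

**3. Asymptotics of empirical M-quantiles.** We consider two versions of the estimator.

(D) *The dithered estimator.* $\hat s_n:=Q_n(t+b_nW/n)$, where $W$ is independent of the sample and has a density, $b_n\to\infty$ and $b_n=o(n^{1/2})$.

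(E) *The exact estimator.* $\hat s_n:=Q_n(t)$. Here we assume that $\Pr\{Q_n(t)=\infty\}\to0$. We also assume that there are $k\ge1$ and $\alpha,\eta>0$ with the following property: for a.e. $u$ with $|u-t|<\eta$, the law of $v_u(X_1)+\dots+v_u(X_k)$ dominates $\alpha$ times Lebesgue measure on some ball of radius $\eta$.

We write $d_{TV}(Y,Y'):=\sup_A|\Pr\{Y\in A\}-\Pr\{Y'\in A\}|$.

THEOREM 3.1. *Let $t$ be admissible with covariance $\Sigma$, and let $Z\sim N(0,\Sigma)$. Under either* (D) *or* (E),
$$d_{TV}\big(\hat s_n,\;Q_P(t+n^{-1/2}Z)\big)\to0\quad\text{as }n\to\infty .$$

For finite sample bounds we assume that
$$|f(s,x)-f(s',x)|\le|s-s'|\quad\text{for all }s,s',x. \tag{3.1}$$
Fix a random vector $W_0$, independent of the sample, whose characteristic function is infinitely differentiable and vanishes for $|\xi|\ge1/24$. (A normalized $|\hat\varphi|^2$, with $\varphi$ smooth and of small support, is such a density.) Let $\phi_\Sigma$ be the density of $N(0,\Sigma)$. Given $0<\sigma\le1$, put
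$$\gamma_{n,t}(u):=\begin{cases}\phi_{\Sigma(u)/n}(u-t),&\text{if }Q_P(u)\ne\infty\text{ and }\Sigma(u)\ge\sigma^2I,\\0,&\text{otherwise.}\end{cases}$$
Let $\Gamma_{n,t}$ be the image of the measure $\gamma_{n,t}(u)\,du$ under $Q_P$.

THEOREM 3.2. *Suppose that* (3.1) *holds, and let $\hat s_n(t):=Q_n(t+\sigma^{-2}W_0/n)$. There is a constant $C$, depending only on $d$, $\sigma$ and the law of $W_0$, such that the following hold for all $n$.*

(i) *For all $t$ and all Borel sets $A$, $\ \Pr\{\hat s_n(t)\in A\}\ge\Gamma_{n,t}(A)-Cn^{-1/2}$.*

(ii) *Let $2\sigma^2I\le\Sigma\le I$ and $Z\sim N(0,\Sigma)$. Put $\delta(u):=\|\Sigma(u)-\Sigma\|$ if $Q_P(u)\ne\infty$, and $\delta(u):=1$ otherwise. Then, for all $t$,*
$$d_{TV}\big(\hat s_n(t),Q_P(t+n^{-1/2}Z)\big)\le C\Big(n^{-1/2}+\int\delta(t+n^{-1/2}z)\,\phi_{2I}(z)\,dz\Big).$$
*In particular, the distance is $O(n^{-1/2})$ if $\delta(u)=O(|u-t|)$.*

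(iii) *Suppose that $\Sigma(u)\ge\sigma^2I$ a.e. in a ball $B\subset B_P$ of radius $\tau$. Then*
$$\frac1{\operatorname{vol}B}\int_B\sup_A\big|\Pr\{\hat s_n(t)\in A\}-\Gamma_{n,t}(A)\big|\,dt\le C(1+\tau^{-1})\,n^{-1/2}.$$

*Under* (E), *the bound in* (ii) *also holds for $Q_n(t)$, with $\Pr\{Q_n(t)=\infty\}$ added to it and with $C$ depending also on $k,\alpha,\eta$.*

The constant does not depend on $f$, $r$ or $P$, so these may change with $n$. Parts (i) and (iii) require no continuity of $\Sigma(\cdot)$.

In smooth problems we recover the normal limit of [K], Theorem 5.1, in total variation.

COROLLARY 3.3. *In the setting of Theorem* 3.1, *let $r=0$. Let $f_P$ be twice continuously differentiable near $s_0=Q_P(t)$, with nonsingular Hessian $H$ at $s_0$. Then*
$$d_{TV}\big(n^{1/2}(\hat s_n-s_0),\,H^{-1}Z\big)\to0.$$
*For the dithered estimator in the setting of Theorem* 3.2(ii), *this distance is $O(n^{-1/2})$ if, in addition, the Hessian is Lipschitz near $s_0$ and $\delta(u)=O(|u-t|)$.*

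All the smoothness assumed here concerns population quantities. The rate is therefore unaffected by the Bahadur remainder, which can be of order $n^{-1/4}$ on this scale.

We next describe all limit laws under scalar normalization. Given $a_n>0$ and $c_n\in\mathbb R^d$, put
$$\psi_n(z):=a_n^{-1}\big\{n^{1/2}[g_P^*(t+n^{-1/2}z)-g_P^*(t)]-\langle c_n,z\rangle\big\}.$$

THEOREM 3.4. *Under the assumptions of Theorem* 3.1 *the following hold.*

(i) *The sequence $(\hat s_n-c_n)/a_n$ converges in distribution in $\mathbb R^d$ if and only if $\psi_n$ converges pointwise to a finite function $\psi$. The limit is then the law of $\nabla\psi(Z)$.*

(ii) *If the limit is not a point mass, then $\psi$ is the sum of a linear function and a convex function which is positively homogeneous of some degree $\beta\ge1$. Every such $\psi$ occurs in some problem.*

(iii) *The sequence $n^{1/2}(\hat s_n-s_0)$ has a centered nonsingular normal limit if and only if, for some positive definite $H$,*
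$$g_P(s_0+y)=g_P(s_0)+\langle t,y\rangle+\tfrac12\langle Hy,y\rangle+o(|y|^2)\quad\text{as }y\to0,$$
*with $g_P(s_0)$ finite.*

For $d=1$, part (ii) gives Smirnov's types.

REMARKS. Take $d=1$, $f(s,x)=-sx$ and $r(s)=s^2/2$, so that $Q_n(t)=t+\bar X_n$. For Bernoulli observations the law of $Q_n(t)$ is discrete, and (1.1) fails for the exact estimator. It also fails for $b_n\equiv1$ and $W$ uniform on $[0,1/2]$. For skewed observations this example shows that the order $n^{-1/2}$ in Theorem 3.2(ii) is exact.

These results concern a fixed dimension and one level at a time. We do not know whether the bound in Theorem 3.2(iii) holds at each interior level of $B$, without averaging.

**4. Statistical applications.** We write $F_P:=\nabla f_P$ where this gradient exists, and $F_P(\infty):=\infty$.

4.1. *Spatial quantiles.* Let $d\ge2$, $f(s,x)=|s-x|-|x|$ and $r=0$. The next result uses no dither.

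THEOREM 4.1. *Let $|t|<1$. Suppose that $P$ has a nonzero absolutely continuous component and no atom at $s_0=Q_P(t)$. Let $Z$ be centered normal with the covariance of $(s_0-X_1)/|s_0-X_1|$. Then*
$$d_{TV}\big(Q_n(t),\,Q_P(t+n^{-1/2}Z)\big)\to0 .$$
*If $P$ has a bounded density, then $n^{1/2}(Q_n(t)-s_0)$ is asymptotically normal in total variation, and*
$$d_{TV}\big(n^{1/2}(F_P(Q_n(t))-t),\,Z\big)=O(n^{-1/2}).$$

The first statement does not require $\mathbb E|X_1-s_0|^{-1}<\infty$.

4.2. *Median regression.* Let the observations be copies of $(X,Y)\in\mathbb R^d\times\mathbb R^1$. Take $f(s;x,y)=|y-\langle s,x\rangle|-|y|$ and $r=0$.

THEOREM 4.2. *Suppose that $|X|\le1$, that $\Sigma:=\mathbb E\,X\otimes X\ge2\sigma^2I$, and that $\Pr\{Y=\langle s,X\rangle\}=0$ for every $s$. Let $\hat s_n:=Q_n(\sigma^{-2}W_0/n)$ and $Z\sim N(0,\Sigma)$. Then*
$$d_{TV}\big(\hat s_n,\,Q_P(n^{-1/2}Z)\big)+d_{TV}\big(n^{1/2}F_P(\hat s_n),\,Z\big)\le Cn^{-1/2},$$
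*where $C$ depends only on $d$, $\sigma$ and the law of $W_0$.*

The bound is uniform over the conditional laws of $Y$. They need not have densities or follow a linear model.

4.3. *L-estimators.* Following [K], Section 4.1, let
$$L(P):=\int h(Q_P(u))\,m(u)\,du,\qquad h(\infty):=0 .$$
Theorem 4.2 of [K] proves asymptotic normality of $L(P_n)$ for the spatial kernel, a bounded density and smooth $h$, with any weight measure compactly supported in the open unit ball. On the line, smoothness of the weight can replace smoothness of $P$ [Stigler (1974)]. The positivity of mixed discriminants extends this to every Lipschitz convex kernel. Put $I_1:=\int|\nabla m|$ and $I_2:=\int\|\nabla^2m\|$.

THEOREM 4.3. *Suppose that* (3.1) *holds, $h$ is Borel with $|h|\le1$, and $m$ belongs to the Sobolev space $W^{1,1}(\mathbb R^d)$. Then the influence curve*
$$IC(x):=\frac{d}{d\lambda}L\big((1-\lambda)P+\lambda\delta_x\big)\Big|_{\lambda=0+}$$
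*exists, has mean* 0 *and is bounded by $4I_1$. The remainder*
$$R_n:=L(P_n)-L(P)-n^{-1}\sum_1^nIC(X_i)$$
*satisfies $n\mathbb ER_n^2\to0$, uniformly in $f$, $r$, $P$ and $h$. If $m\ge0$ and $m\in W^{2,1}(\mathbb R^d)$, then $(\mathbb ER_n^2)^{1/2}\le60\,I_2/n$.*

In particular, $n^{1/2}(L(P_n)-L(P))$ has a normal limit, possibly degenerate, for every $P$.

## APPENDIX

**Notation.** We write $Pv:=\int v\,dP$, $(n)_d:=n(n-1)\cdots(n-d+1)$ and $\hat q(\xi):=\int e^{i\langle\xi,y\rangle}q(y)\,dy$. Matrices carry the operator norm. Convergence to $\infty$ refers to the one-point compactification of $\mathbb R^d$.

An inequality between integrals of $h$ against finite Borel measures which holds for all continuous compactly supported $h$ with values in $[0,1]$, or in $[-1,1]$, holds for all Borel $h$ with those values. We use this consequence of Lusin's theorem without comment.

**Facts on convex analysis.** For (C1)–(C3) see Rockafellar (1970), Sections 10 and 23–25, and Rockafellar and Wets (1998), Chapters 2, 7 and 11. All functions are closed, proper and convex.

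(C1) The minimal set of $g-\langle\cdot,u\rangle$ is $\partial g^*(u)$. In the interior of $\{g^*<\infty\}$ it is nonempty, bounded and upper semicontinuous in $u$. For a.e. $u\in\mathbb R^d$ it is empty or a singleton. Pointwise convergence of convex functions to a finite limit is locally uniform, and the gradients converge a.e.

(C2) If $g_k$ epi-converges to $g$, then cluster points of minimizers of $g_k$ minimize $g$. If $g$ has a unique minimizer, the minimizers of $g_k$ converge to it. Conjugation preserves epi-convergence. For a finite limit, epi-convergence is locally uniform convergence.

(C3) The Moreau envelope $e_\varepsilon g(s):=\min_y[g(y)+|s-y|^2/(2\varepsilon)]$ is convex and epi-converges to $g$ as $\varepsilon\downarrow0$. Its gradient is $\varepsilon^{-1}$-Lipschitz, and $w=\nabla e_\varepsilon g(s)$ satisfies $w\in\partial g(s-\varepsilon w)$. If $g$ is $\ell$-Lipschitz, then so is $e_\varepsilon g$, and $0\le g-e_\varepsilon g\le\varepsilon\ell^2/2$.

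(C4) The mixed discriminant $D(H_1,\dots,H_d)$ is the symmetric multilinear form with $D(H,\dots,H)=\det H$. It is nonnegative on positive semidefinite matrices, since $D(y_1\otimes y_1,\dots,y_d\otimes y_d)=\det(y_1,\dots,y_d)^2/d!$.

(C5) If $Z$ has a density and the gradients of two convex functions map its law to the same law, then these gradients agree a.s. at $Z$ [McCann (1995)].

**Three lemmas.** In this part $f(\cdot,x)$ is $\ell(x)$-Lipschitz with $\ell\in L_2(P)$. We may take $f(0,x)=0$. Put
$$f^\varepsilon(\cdot,x):=e_\varepsilon f(\cdot,x),\qquad r^\varepsilon(s):=e_{\varepsilon^2}r(s)+\varepsilon^2|s|^2/2 .$$
Let $\nu$ be a finite measure with $\nu\ell^2<\infty$, and define $Q_\nu$ as in Definition 1.1. The map $F^\varepsilon_\nu:=\nabla(\nu f^\varepsilon+r^\varepsilon)$ is Lipschitz and strongly monotone, so it is a bi-Lipschitz bijection of $\mathbb R^d$. Denote its inverse by $Q^\varepsilon_\nu$. By (C1)–(C3), as $\varepsilon\downarrow0$,
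$$Q^\varepsilon_\nu(u)\to Q_\nu(u)\quad\text{for a.e. }u,\text{ including all }u\text{ with }Q_\nu(u)\ne\infty. \tag{A.1}$$

LEMMA A.1. *If $Q_P(u)\ne\infty$, then $v^\varepsilon_u:=\nabla f^\varepsilon(Q^\varepsilon_P(u),\cdot)\to v_u$ in $L_2(P)$. In particular, $u\mapsto v_u$ is measurable.*

PROOF. Let $s=Q_P(u)$, $v=v_u$ and $w=u-Pv\in\partial r(s)$. Let $s'=Q_P^\varepsilon(u)$, $v'=v_u^\varepsilon$ and $w'=\nabla e_{\varepsilon^2}r(s')$, so that $Pv'+w'+\varepsilon^2s'=u$. By (C3) and the monotonicity of subdifferentials,
$$\begin{aligned}0&\le P\langle v'-v,\,s'-\varepsilon v'-s\rangle+\langle w'-w,\,s'-\varepsilon^2w'-s\rangle\\&=-\varepsilon^2\langle s',s'-s\rangle-\varepsilon P\langle v'-v,v'\rangle-\varepsilon^2\langle w'-w,w'\rangle .\end{aligned}$$
Since $\langle a,a-b\rangle\ge-|b|^2/4$, we get $P\langle v'-v,v'\rangle\le\varepsilon(|s|^2+|w|^2)/4$. Hence $\limsup\|v'\|_2\le\|v\|_2$.

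Next, $s'\to s$ and $|v'|\le\ell$. By upper semicontinuity, $\operatorname{dist}(v'(x),\partial f(s,x))\to0$ pointwise, and so in $L_2$. The selections of $\partial f(s,\cdot)$ form a weakly closed set, and $\partial r$ has a closed graph. Therefore every weak cluster point of $v'$ satisfies (2.1). Its norm is at most $\|v\|_2$, so it equals $v$. Weak convergence and the bound on the norms give strong convergence. □

The next inequality is the main step.

LEMMA A.2. *Let $n>d$ and $M>0$. Let $W$ be independent of the sample, with a bounded uniformly continuous density $q$. For $u$ with $Q_P(u)\ne\infty$, put*
$$S(u):=\sum_{i=d+1}^n\big(v_u(X_i)-Pv_u\big),\qquad p(u):=(n)_d\inf_{|a|\le d(M+P\ell)}\mathbb E\,q\big(S(u)+a+n(u-t)\big).$$
*Let $\chi$ be a positive multiple of a Gaussian density. Then, for all Borel $A\subset\mathbb R^d$,*
$$\Pr\{Q_n(t+W/n)\in A\}\ge\int_{\{Q_P\in A\}}\min(p,\chi)\,du-\kappa, \tag{A.2}$$
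*where $\kappa:=d\,P\{\ell>M\}\,\|\chi\|_1+P(\ell\,\mathbf I_{\{\ell>M\}})\,\|\nabla\chi\|_1$.*

PROOF. Fix $\varepsilon$ and write $F=F_P^\varepsilon$, $Q=Q_P^\varepsilon$. Define $p^\varepsilon$ like $p$, with $v_u^\varepsilon$ in place of $v_u$. Let $H(s,x)$ be the Hessian of $f^\varepsilon(\cdot,x)+r^\varepsilon$. By Rademacher's and Fubini's theorems, for a.e. $s$ it exists for $P$-almost all $x$. It is bounded and positive semidefinite, and $PH(s,\cdot)=F'(s)$.

The point $\hat s^\varepsilon:=Q_{P_n}^\varepsilon(t+W/n)$ solves $\Psi(s)=W$, where
$$\Psi(s):=\sum_{1}^n\big(\nabla f^\varepsilon(s,X_i)-P\nabla f^\varepsilon(s,\cdot)\big)+n(F(s)-t).$$
For a fixed sample, $\Psi$ is a bi-Lipschitz bijection. Hence $\hat s^\varepsilon$ has the density
$$\mathbb E\Big[q(\Psi(s))\det\sum_1^nH(s,X_i)\Big]=\sum_{i_1,\dots,i_d}\mathbb E\big[q(\Psi(s))\,D\big(H(s,X_{i_1}),\dots,H(s,X_{i_d})\big)\big].$$

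All terms are nonnegative by (C4). We keep the $(n)_d$ terms with distinct indices, each of which equals the term with indices $1,\dots,d$. We restrict that term to the event $\{\ell(X_i)\le M,\ i\le d\}$. On this event the first $d$ summands of $\Psi$ add up to a vector of norm at most $d(M+P\ell)$. Integrate over $X_{d+1},\dots,X_n$ first, and then use the independence of $X_1,\dots,X_d$ and the multilinearity of $D$. The density is at least
$$p^\varepsilon(F(s))\,\det\big(F'(s)-K(s)\big),\qquad K(s):=P\big[H(s,\cdot)\mathbf I_{\{\ell>M\}}\big].$$

Since $0\le K\le F'$, we have
$$\det(F'-K)\ge\big(1-\operatorname{tr}[K(F')^{-1}]\big)_+\det F'.$$
Put $G(s):=P[\nabla f^\varepsilon(s,\cdot)\mathbf I_{\{\ell>M\}}]$. Then $K=G'+P\{\ell>M\}\nabla^2r^\varepsilon$ and $\nabla^2r^\varepsilon\le F'$. At $s=Q(u)$ this gives
$$0\le\operatorname{tr}[K(F')^{-1}]\le\omega(u):=\operatorname{div}(G\circ Q)(u)+d\,P\{\ell>M\}.$$
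Thus $F(\hat s^\varepsilon)$ has a density which is at least
$$p^\varepsilon(1-\omega)_+\ge\min(p^\varepsilon,\chi)-\chi\omega .$$
The field $G\circ Q$ is Lipschitz and bounded by $P(\ell\,\mathbf I_{\{\ell>M\}})$. Integration by parts gives $\int\chi\omega\le\kappa$. So, for continuous compactly supported $h$ with values in $[0,1]$,
$$\mathbb Eh(\hat s^\varepsilon)\ge\int h(Q_P^\varepsilon(u))\min(p^\varepsilon,\chi)\,du-\kappa .$$

Let $\varepsilon\downarrow0$. Since $W$ has a density, (A.1) gives $\hat s^\varepsilon\to Q_n(t+W/n)$ a.s. By Lemma A.1 and the uniform continuity of $q$, we have $p^\varepsilon(u)\to p(u)$ whenever $Q_P(u)\ne\infty$. Fatou's lemma yields (A.2). □

We also need local limit theorems. They are proved by the usual Fourier method.

LEMMA A.3. *Let $S$ be the sum of $n-d$ independent copies of a centered random vector $V$, whose law may depend on $n$.*

(a) *Suppose that $|V|$ is bounded by a fixed square integrable variable and $\operatorname{Cov}V\to\Sigma>0$. There is $\rho>0$, depending only on this variable and $\Sigma$, with the following property. If $q_n$ are continuous integrable functions with $|\hat q_n(\xi)|\le\mathbf I_{\{|\xi|\le\rho\}}$ and $\hat q_n(n^{-1/2}\xi)\to1$ for each $\xi$, then*
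$$n^{d/2}\,\mathbb Eq_n(S+n^{1/2}z)\to\phi_\Sigma(z)\quad\text{uniformly in }z .$$

(b) *Suppose that $|V|\le2$ and $\sigma^2I\le\Sigma:=\operatorname{Cov}V\le I$. Let $q$ be a Schwartz function with $\hat q(0)=1$ and $\hat q(\xi)=0$ for $|\xi|\ge\rho:=\sigma^2/24$. Then, for $n\ge d/\rho^2$ and $|a|\le2d$,*
$$\big|n^{d/2}\,\mathbb Eq(S+a+n^{1/2}z)-\phi_\Sigma(z)\big|\le C(d,\sigma,q)\,n^{-1/2}(1+|z|)^{-d-1}.$$

(c) *Suppose that the sum of $k$ copies of $V$ satisfies the minorization in* (E). *Let $q_0$ be a real Schwartz function such that $\hat q_0$ has compact support, takes values in $[0,1]$ and equals* 1 *near* 0. *Then, for $n\ge d+k$, the law of $-S$ dominates a measure with a bounded uniformly continuous density $w$ such that*
$$\sup_y|w(y)-\mathbb Eq_0(S+y)|\le Ce^{-cn}.$$
*Here $C,c>0$ depend only on $d,k,\alpha,\eta,q_0$.*

PROOF. (a) The left-hand side has the Fourier transform $\hat q_n(n^{-1/2}\xi)\,\mathbb Ee^{-i\langle\xi,S\rangle/\sqrt n}$. By Lindeberg's theorem it tends to $e^{-\langle\Sigma\xi,\xi\rangle/2}$. By Taylor's formula and the square integrable bound, $|\mathbb Ee^{i\langle\xi,V\rangle}|\le e^{-c|\xi|^2}$ for $|\xi|\le\rho$ and large $n$, if $\rho$ is small. So the transforms converge in $L_1$.

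(b) For $\zeta\in\mathbb C^d$ with $|\zeta|\le1/4$, Taylor's formula gives
$$\big|\log\mathbb Ee^{-i\zeta^TV}+\zeta^T\Sigma\zeta/2\big|\le3|\zeta|^3.$$
Hence, for $|\zeta|\le2\rho\sqrt n$,
$$\theta(\zeta):=\mathbb Ee^{-i\zeta^T(S+a)/\sqrt n}=e^{-\zeta^T\Sigma\zeta/2+R},\qquad|R|\le\frac{3|\zeta|^3+3d|\zeta|}{\sqrt n}\le\frac{\sigma^2|\zeta|^2}4+d .$$
This range contains the unit polydisc around every real $\xi$ with $|\xi|\le\rho\sqrt n$. On that polydisc $\operatorname{Re}\zeta^T\Sigma\zeta\ge\sigma^2|\zeta|^2-2d$, and therefore
$$|\theta(\zeta)-e^{-\zeta^T\Sigma\zeta/2}|\le Cn^{-1/2}e^{-c|\xi|^2}.$$
Cauchy's estimates give the same bound for the derivatives at $\xi$ up to order $d+1$. The function $(\hat q(n^{-1/2}\xi)-1)e^{-\xi^T\Sigma\xi/2}$ and its derivatives of these orders are $O(n^{-1/2})$ in $L_1$. The same is thus true of $\hat q(n^{-1/2}\xi)\theta(\xi)-e^{-\xi^T\Sigma\xi/2}$, and Fourier inversion proves (b).

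(c) Let $\mu$ be the law of $-V$. Write $\mu^{*k}=\beta\pi+\nu$, where $\pi$ is a translate of a fixed smooth compactly supported probability density, $0<\beta<1$, and $\nu\ge0$ has mass $1-\beta$. Let $n-d=jk+j'$ with $0\le j'<k$. Take $w:=\mu^{*j'}*(\mu^{*jk}-\nu^{*j})$. Then
$$|\hat w-\hat q_0\hat\mu^{\,n-d}|\le(1-\hat q_0)\,j\beta|\hat\pi|\,(1-\beta+\beta|\hat\pi|)^{j-1}+\hat q_0(1-\beta)^j .$$
The function $|\hat\pi|$ is integrable and bounded away from 1 where $\hat q_0\ne1$. So the right-hand side has an exponentially small integral. □

**Proofs of the main results.**

PROOF OF PROPOSITION 2.4. We first describe a localization, which will be used again. Let the minimal set at level $t\in B_P$ lie in the open ball of radius $R$ about 0. Let $\ell(x)$ be the Lipschitz constant of $f(\cdot,x)$ on the closed ball. By convexity, $\ell(x)$ is at most a constant times the maximum of $|f(\cdot,x)|$ over the center and the vertices of a larger cube. So $\ell\in L_2(P)$. The kernel
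$$\tilde f(s,x):=\min_{|y|\le R}\big[f(y,x)+\ell(x)|s-y|\big]$$
is convex and $\ell(x)$-Lipschitz, and it agrees with $f$ on the closed ball.

On the sphere $|s|=R$, the lower semicontinuous function $g_P-\langle\cdot,t\rangle$ exceeds its minimum by a positive amount. Also $f_{P_n}\to f_P$ uniformly on the ball a.s. By convexity, there is a neighborhood of $t$ in which replacing $f$ by $\tilde f$ changes neither $Q_P$ nor $v_u$. Almost surely, it does not change $Q_n$ there for large $n$ either.

By Lemma A.1, $\Sigma(\cdot)$ is therefore measurable. A measurable function is approximately continuous a.e., which proves (i).

In (ii), the sum of the derivatives of $f(\cdot,x)$ at $s$ in two opposite coordinate directions is nonnegative and has integral 0. So $f(\cdot,x)$ is differentiable at $s$ for almost all $x$. If $s,s'$ are minimal points, the monotonicity of $\partial r$ gives
$$P\langle\nabla f(s,\cdot)-\nabla f(s',\cdot),\,s-s'\rangle\le0.$$
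The integrand is nonnegative, so it vanishes a.e. Then $\nabla f(s,x)$ is also a subgradient at $s'$, and the two gradients agree. As $u\to t$, the points $Q_P(u)\neq\infty$ stay bounded and accumulate only at minimal points. Upper semicontinuity and dominated convergence give $v_u\to\nabla f(s,\cdot)$ in $L_2(P)$. □

PROOF OF THEOREM 3.1. By the localization we may assume that $f(\cdot,x)$ is $\ell(x)$-Lipschitz with $\ell\in L_2(P)$. Take $\chi(u):=\phi_{\Sigma/n}(u-t)$, so that $\|\nabla\chi\|_1=O(n^{1/2})$. Take $M:=\epsilon_nn^{1/2}$, where $\epsilon_n\to0$ so slowly that $M\to\infty$ and
$$n^{1/2}P(\ell\,\mathbf I_{\{\ell>M\}})\le\epsilon_n^{-1}P(\ell^2\mathbf I_{\{\ell>M\}})\to0 .$$
Then $\kappa\to0$ in (A.2).

By admissibility, $\Sigma(t+n^{-1/2}z)\to\Sigma$ locally in measure as a function of $z$. It is enough to prove the theorem along a further subsequence of any given subsequence. So we may assume that this convergence holds for a.e. $z$.

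Consider (D). Probability densities with compactly supported Fourier transforms are $L_1$-dense among all probability densities. Changing the law of $W$ changes the law of $\hat s_n$ by no more in total variation, for every $n$. Hence we may assume that $W$ has such a density. For large $n$, the density $q_n$ of $b_nW$ then satisfies the conditions of Lemma A.3(a). The vectors $a$ in the definition of $p$ are $o(n^{1/2})$, and $(n)_d/n^d\to1$. Therefore
$$n^{-d/2}p(t+n^{-1/2}z)\to\phi_\Sigma(z)\quad\text{for a.e. }z. \tag{A.3}$$

Set $p=0$ where $Q_P=\infty$. By dominated convergence, $\int(\chi-p)_+\to0$. Now (A.2) gives
$$\Pr\{\hat s_n\in A\}\ge\Pr\{Q_P(t+n^{-1/2}Z)\in A\}-\int(\chi-p)_+-\kappa$$
for all Borel $A\subset\mathbb R^d\cup\{\infty\}$. Applying this also to the complement of $A$ proves the theorem under (D).

Under (E), apply (A.2), in the form with a continuous test function, to $\lambda W$ with $W$ standard normal. Let $\lambda\downarrow0$ along a sequence. By (C1), $Q_n(t+\lambda W/n)\to Q_n(t)$ a.s. on the event $\{Q_n(t)\ne\infty\}$. If $q_\lambda$ is the density of $\lambda W$, then $\mathbb Eq_\lambda(S(u)+y)\ge(q_\lambda*w)(y)$, with $w$ from Lemma A.3(c), and $q_\lambda*w\to w$ uniformly. Fatou's lemma gives
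$$\Pr\{Q_n(t)\in A\}\ge\int_{\{Q_P\in A,\ |u-t|<\eta\}}\min(p_0^+,\chi)\,du-\kappa-Cn^de^{-cn}-\Pr\{Q_n(t)=\infty\}, \tag{A.4}$$
where $p_0$ is defined like $p$, with $q_0$ in place of $q$. Choose $\hat q_0$ supported in the ball of radius $\rho$ from Lemma A.3(a). Then (A.3) holds for $p_0$, and we conclude as before. □

PROOF OF THEOREM 3.2. By (3.1), $\Sigma(u)\le I$, so that $\gamma_{n,t}\le\sigma^{-d}\phi_{I/n}(\cdot-t)$. Hence we may assume that $n\ge d(24/\sigma^2)^2$.

Take $\ell\equiv M=1$ in Lemma A.2. Then $\kappa=0$, and we may let $\chi$ increase to $\infty$. At points $u=t+n^{-1/2}z$ with $\gamma_{n,t}(u)>0$, Lemma A.3(b) gives
$$n^{-d/2}p(u)\ge(1-d^2/n)\,\phi_{\Sigma(u)}(z)-Cn^{-1/2}(1+|z|)^{-d-1}.$$
Integration proves (i).

For (ii), let $\chi=\phi_{\Sigma/n}(\cdot-t)$. By (i), the distance is at most $Cn^{-1/2}+\int(\chi-\gamma_{n,t})_+$. It remains to check that
$$(\chi-\gamma_{n,t})_+(u)\le C\,\delta(u)\,\phi_{2I/n}(u-t).$$
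This is immediate if $\delta(u)\ge\sigma^2$. Otherwise $\sigma^2I\le\Sigma(u)\le I$, and the bound follows from the mean value theorem for $\Sigma\mapsto\phi_\Sigma(z)$. Under (E), use (A.4) in place of (A.2), with $\hat q_0$ supported in the ball of radius $\sigma^2/24$. The integral of $\chi$ over $|u-t|\ge\eta$ is $O(n^{-1/2})$.

For (iii), let $\mu_t$ be the law of $\hat s_n(t)$ minus $\Gamma_{n,t}$. By (i), the negative part of $\mu_t$ has mass at most $Cn^{-1/2}$. Its variation norm is therefore at most
$$1-\int\gamma_{n,t}(u)\,du+2Cn^{-1/2}.$$
Let $N$ be standard normal in $\mathbb R^d$. Integrating in $t$ first, we get
$$\begin{aligned}\int_B\!\int\gamma_{n,t}(u)\,du\,dt&\ge\int_B\Pr\{u+n^{-1/2}\Sigma(u)^{1/2}N\in B\}\,du\\&\ge\operatorname{vol}B\cdot\mathbb E\Big(1-\frac{|N|}{\tau\sqrt n}\Big)_+^d\ge\operatorname{vol}B\,\Big(1-\frac{d^{3/2}}{\tau\sqrt n}\Big).\end{aligned}$$
This proves (iii). □

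PROOF OF COROLLARY 3.3. For $|y|\le c\sqrt n$, with $c$ small, the vector $n^{1/2}(Q_P(t+n^{-1/2}Z)-s_0)$ has the density
$$\phi_\Sigma\big(n^{1/2}[\nabla f_P(s_0+n^{-1/2}y)-t]\big)\det\nabla^2f_P(s_0+n^{-1/2}y).$$
It tends to $\phi_\Sigma(Hy)\det H$, and Scheffé's theorem applies. If the Hessian is Lipschitz, the difference of the two densities is at most $Cn^{-1/2}(1+|y|)^3e^{-c'|y|^2}$ in this range. Now use Theorems 3.1 and 3.2. □

PROOF OF THEOREM 3.4. By Theorem 3.1, we may replace $(\hat s_n-c_n)/a_n$ by $\nabla\psi_n(Z)$. Sufficiency in (i) then follows from (C1).

Conversely, suppose that $\nabla\psi_n(Z)$ converges in distribution. Let $|z_0|\le R$ and $0\ne y\in\partial\psi_n(z_0)$. For $z$ in the unit ball centered at $z_0+2y/|y|$, monotonicity gives
$$3|\nabla\psi_n(z)|\ge\langle y,z-z_0\rangle\ge|y|.$$
The Gaussian measure of this ball is bounded below in terms of $R$. Tightness therefore bounds $|y|$ uniformly for large $n$. Since $\psi_n(0)=0$, every subsequence of $\psi_n$ has a further subsequence which converges locally uniformly. The gradients of all the limits map $Z$ to the same law, so the limits coincide by (C5). This proves (i).

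In (ii), $\psi$ is not linear. Fix $\lambda>0$ and let $n'=\lfloor n/\lambda^2\rfloor$. The function $\psi_n((n/n')^{1/2}\,\cdot)$ is a positive multiple of $\psi_{n'}$ plus a linear function. Passing to the limit, we get
$$\psi(\lambda z)=A(\lambda)\psi(z)+\langle c(\lambda),z\rangle ,$$
where $A(\lambda)>0$ and $c(\lambda)$ are uniquely determined and continuous. It follows that $A(\lambda)=\lambda^\beta$ for some $\beta$, and that $c(\lambda\mu)=\lambda^\beta c(\mu)+\mu c(\lambda)$.

If $\beta\ne1$, symmetry in $\lambda,\mu$ gives $c(\lambda)=(\lambda-\lambda^\beta)c$. Then $\psi-\langle c,\cdot\rangle$ is homogeneous of degree $\beta$. If $\beta=1$, then $c(\lambda)=c\lambda\log\lambda$. Since $\psi(\lambda z)/\lambda$ is bounded as $\lambda\downarrow0$, we have $\beta>1$ in the first case and $c=0$ in the second.

To realize a given homogeneous $\psi$, take $f(s,x)=-\langle s,x\rangle$, $P=N(0,\Sigma)$, $r=\psi^*$, $t=0$ and $a_n=n^{(1-\beta)/2}$. The linear part is supplied by $c_n$.

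For (iii), take $a_n=n^{-1/2}$ and $c_n=s_0$. Every centered nonsingular normal law is the law of $H^{-1}Z$ for some positive definite $H$. By (i) and (C5), it is the limit if and only if $\psi_n(z)\to\langle H^{-1}z,z\rangle/2$. Both this relation and the expansion in (iii) imply $t\in\partial g_P(s_0)$. In that case
$$\psi_n^*(y)=n\big[g_P(s_0+n^{-1/2}y)-g_P(s_0)-n^{-1/2}\langle t,y\rangle\big],$$
and the equivalence follows from (C2). □

PROOF OF THEOREM 4.1. By [K], Proposition 2.6, $f_P$ is differentiable at $s_0$, and $Q_n(t)\ne\infty$ unless the sample is collinear. Collinearity has exponentially small probability.

We check the minorization in (E). Let $\mu_s$ be the image of the absolutely continuous part of $P$ under $x\mapsto(s-x)/|s-x|$. It has a density on the unit sphere. It depends continuously on $s$ in variation norm, because translation is continuous in $L_1$. For $d\ge2$, addition of two unit vectors is a submersion a.e. So $\mu_s*\mu_s$ has a density $\pi_s$ in $\mathbb R^d$, and $s\mapsto\pi_s\wedge1$ is continuous in $L_2$.

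The function $((\pi_s\wedge1)*(\pi_s\wedge1))(y)$ is then jointly continuous in $(s,y)$, and it does not vanish identically for $s=s_0$. This gives (E) with $k=4$, and also the nonsingularity of $\Sigma$. The first statement follows from Proposition 2.4(ii) and Theorem 3.1.

If $P$ has a bounded density, then $F_P$ is continuously differentiable with positive definite derivative ([K], Proposition 4.1). So Corollary 3.3 applies. Moreover,
$$|v_u(x)-v_t(x)|\le2|Q_P(u)-s_0|/|x-s_0|,$$
and $|x-s_0|^{-1}$ is $P$-integrable. Hence $\delta(u)=O(|u-t|)$. Apply the last statement of Theorem 3.2, and then the map $F_P$. □

PROOF OF THEOREM 4.2. The function $f_P$ is differentiable, and $v_u(x,y)=x\operatorname{sign}(\langle Q_P(u),x\rangle-y)$. Thus $\Sigma(u)=\Sigma-u\otimes u$.

The recession function of $f_P$ at a unit vector $e$ equals $\mathbb E|\langle X,e\rangle|\ge\mathbb E\langle X,e\rangle^2\ge2\sigma^2$. So $B_P$ contains the open ball of radius $2\sigma^2$, and $\delta(u)\le|u|/(2\sigma^2)$ a.e. Theorem 3.2(ii) bounds the first distance. The bound for the second follows, since $F_P(Q_P(u))=u$ a.e. in this ball. □

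PROOF OF THEOREM 4.3. Let first $m\ge0$ be smooth and compactly supported. Define $L(\nu)$ by the same formula for finite measures $\nu$. Write $\Delta_\mu L(\nu):=L(\nu+\mu)-L(\nu)$, and let $|\mu|$ be the mass of $\mu$. With $K:=6I_2$, we claim that
$$|\Delta_{\mu_1}L|\le2I_1|\mu_1|,\qquad|\Delta_{\mu_1}\Delta_{\mu_2}L|\le K|\mu_1||\mu_2|,\qquad|\mathbb EL(P_n)-L(P)|\le K/n. \tag{A.5}$$

By (A.1), it is enough to prove this for $f^\varepsilon,r^\varepsilon$. For $\lambda_1,\lambda_2\ge0$, put $F:=F^\varepsilon_{\nu+\lambda_1\mu_1+\lambda_2\mu_2}$ and $J:=\det F'$. Put $G_j:=\nabla(\mu_jf^\varepsilon)$, so that $|G_j|\le|\mu_j|$. Then $L=\int h\,\pi\,ds$ with $\pi:=m(F)J$, and $\int\pi\,ds$ does not depend on $\lambda_1,\lambda_2$. Writing $\partial_j$ for $\partial/\partial\lambda_j$, we have
$$\begin{aligned}\partial_1\pi&=\langle\nabla m(F),G_1\rangle J+m(F)\,\partial_1J,\\\partial_1\partial_2\pi&=\langle\nabla^2m(F)G_1,G_2\rangle J+\langle\nabla m(F),G_1\rangle\partial_2J+\langle\nabla m(F),G_2\rangle\partial_1J+m(F)\,\partial_1\partial_2J .\end{aligned}$$

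By (C4), the derivatives of $J$ are nonnegative. The $L_1$-norm of a function with integral 0 is twice that of its negative part. So the last term of each line may be dropped at the cost of a factor 2. Also,
$$\int|\nabla m(F)|\,\partial_jJ\,ds=\int|\nabla m|\operatorname{div}(G_j\circ F^{-1})\,du\le I_2|\mu_j| .$$
Hence $\|\partial_1\pi\|_1\le2I_1|\mu_1|$ and $\|\partial_1\partial_2\pi\|_1\le K|\mu_1||\mu_2|$. This proves the first two bounds.

For the third, pass from $P$ to $P_n$ in $n$ steps, replacing $P/n$ by $\delta_{X_i}/n$ at step $i$. Expand the two values of $L$ to first order around the part common to both measures, which is independent of $X_i$. The linear terms have the same expectation, because $\partial_1\pi$ at $\lambda_1=0$ is linear in $\mu_1$. Each remainder is at most $K/(2n^2)$. This proves (A.5).

Let $P_\lambda:=(1-\lambda)P+\lambda\delta_x$. By (A.5), the function $\lambda\mapsto L(P_\lambda)$ is $4I_1$-Lipschitz, and its second differences with step $\epsilon$ are at most $4K\epsilon^2$. So it has a $4K$-Lipschitz derivative, and $IC$ exists.

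The expectation of $L(P_n)$ under sampling from $P_\lambda$ is a polynomial in $\lambda$. By (A.5), its second derivative is at most $4K$ in absolute value. Its derivative at 0 is
$$IC_n(x):=n\big(\mathbb E[L(P_n)\mid X_1=x]-\mathbb EL(P_n)\big).$$
The two functions of $\lambda$ differ by at most $K/n$. Comparing them at $0$ and $n^{-1/2}$ gives $|IC_n-IC|\le6Kn^{-1/2}$. In particular, $IC$ has mean 0.

Let $\mathbb E_i$ denote integration over $X_i$. The terms of order at least 2 in the Hoeffding decomposition of $L(P_n)$ have total variance at most
$$\sum_{i<j}\mathbb E\big[(1-\mathbb E_i)(1-\mathbb E_j)L(P_n)\big]^2\le\binom n2\Big(\frac{4K}{n^2}\Big)^2\le\frac{9K^2}{n^2}.$$
Adding the bias, the error in the linear term and these terms, we get
$$(\mathbb ER_n^2)^{1/2}\le(1+6+3)K/n=60I_2/n .$$

The difference quotients which define $IC$ are linear in $m$. By approximation, and by splitting $m$ into its positive and negative parts, they are bounded by $4I_1$ for every $m\in W^{1,1}$. So the statements on $IC$ extend to $W^{1,1}$, and the bound on $R_n$ extends to nonnegative $m\in W^{2,1}$.

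Finally, let $0\le m\in W^{1,1}$. Mollification at scale $n^{-1/2}$ changes $m$ by at most $I_1n^{-1/2}$ in $L_1$. It does not increase $I_1$, and it gives a weight with $I_2\le C_dI_1n^{1/2}$. Therefore $(n\mathbb ER_n^2)^{1/2}\le C_dI_1$, and the same holds for signed $m$. The remainder $R_n$ is linear in $m$. We have shown that $n\mathbb ER_n^2\to0$ uniformly when $m$ is a difference of nonnegative smooth compactly supported functions. Such weights are dense in $W^{1,1}$, which completes the proof. □
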